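\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\df}{\mathrm{def}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimax Turnaround Time of Priority Lists for Crowdsourcing with Free Choice and Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsourcing platform may let customers pick their own agents and control only the order in which they pick. We determine how much delay this can cause when steps have equal size, each step needs one qualified agent, and the platform posts one priority list per epoch. We take the worst case over skill sets and over the customers' choices, which may depend on the list. With constant arrivals and availability, a platform that assigns agents itself needs no queueing at any load $\rho<1$. Under free choice, the best mean turnaround time that can be guaranteed for single-step tasks tends, as the crowd grows, to exactly $1+\rho/(2(1-\rho))$ epochs. This is the sojourn time of a single M/D/1 queue. Listing the oldest tasks first attains it without any knowledge of the system. For tasks with precedence order $G$ and $\rho\ge1/2$, the best guarantee is $\Theta(\ln\ch(G)/(1-\rho))$ with absolute constants, where $\ch(G)$ is the number of chains of $G$. The upper bounds extend to random arrivals and availability under moment conditions.
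\end{abstract}

\section{Introduction}

Customers of a skill-based crowdsourcing platform want to decide who does their work. Their decisions affect one another. A customer who hires a versatile agent for a routine step may leave nobody qualified for a harder step. A platform that respects these decisions still has one instrument, which is the order in which customers choose.

Chatterjee, Borokhovich, Varshney, and Vishwanath \cite{CBVV}, building on \cite{CVV}, sought schemes that offer this freedom without loss of performance for tasks with precedence constraints. Their Restricted Greedy scheme orders steps by depth and by required skills. In a large crowd it supports almost the whole capacity region with very small backlog \cite[Thm.~7]{CBVV}. The theorem assumes that steps have equal size and that the agents' skill sets form a partition. Under the second assumption, all agents qualified for a step are interchangeable, so the choice among them is immaterial. This leaves the question of what ordering can achieve when the choice matters.

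For a single epoch, that question is the max-min greedy matching problem. Eden, Feige, and Feldman \cite{EFF} showed that if all customers can be served, then some order serves more than $51\%$ of them whatever they choose. An example from \cite{CEFF} shows that more than $2/3$ cannot always be guaranteed. Such bounds do not determine long-run performance. A loss in one epoch can be recovered later. A platform can also accumulate steps of one type until they exhaust their qualified agents, which removes all choice. In queueing theory, first-come-first-served service with skills has been analyzed under a prescribed rule for selecting servers \cite{AW}, and greedy scheduling has been studied for stability \cite{DW}. We know of no earlier determination of the optimal delay under arbitrary choices.

Here we keep equal step sizes and allow arbitrary skill sets and precedence orders. We ask for the smallest mean turnaround time that one priority list per epoch can guarantee against all choices. The worst case is taken over large systems with constant arrivals, constant availability, and load $\rho$. For single-step tasks the answer is exactly
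\[
1+\frac{\rho}{2(1-\rho)} .
\]
Thus free choice can make an arbitrarily large and perfectly regular crowd behave like one M/D/1 queue. For a precedence order $G$ and $\rho\ge1/2$, the answer is $\ln\ch(G)/(1-\rho)$ up to absolute constants. Central assignment, in comparison, achieves the length of the longest chain of $G$ at every load. Under moment conditions, our schemes also have finite mean delay throughout the interior of the capacity region when arrivals and availability are random. The lower bounds use very large skill structures and customers who react to the posted list.

The proofs draw on several earlier ideas. The single-step upper bound uses a differential equation of the kind found in online matching with concave returns \cite{DJ}. The multi-step scheme is a form of back-pressure \cite{TE}, with exponential potentials as in \cite{AL} and with weights taken from the precedence graph as in \cite{CBVV}. The converse places many copies of the triangular instance of \cite{KVV} in a high-dimensional grid, as is done for streaming lower bounds in \cite{Kap}. It bounds backlog along paths, as for queues in series \cite{GW}. Its main tool is an entropy form of the Ahlswede--Daykin inequality \cite{AD}, which yields a version of Marton's inequality \cite{Mar}. Entropy inequalities of this type for unconstrained couplings appear in \cite{GRST,MMR}, and maximum-entropy couplings are used for sums in \cite{NNZ}. We need a coupling that also respects the skill constraints, and we construct it directly.

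Secs.~\ref{sec:model} and \ref{sec:opt} give the model and the criterion. Sec.~\ref{sec:single} treats single-step tasks, and Sec.~\ref{sec:prec} treats precedence constraints. All proofs are in Appendix~\ref{sec:proofs}.

\section{System Model}
\label{sec:model}

We use the model of \cite{CBVV} with flexible agents and inflexible steps of equal size. There are $N$ task types. A task of type $j$ has steps $k\in[K_j]$, partially ordered by $G_j$. Step $k$ of a type $j$ task belongs to \emph{class} $(j,k)$. Each class requires a set of skills, and an agent is \emph{qualified} for the class if it has all of them. An agent serves at most one step per epoch. An agent with time for several steps is counted as several agents.

The system starts empty. At epoch $t=1,2,\dots$, there are $A_j(t)$ new tasks of type $j$, and the vector $\mathbf U(t)$ counts the available agents of each type. The sequences $\mathbf A(t)$ and $\mathbf U(t)$ are i.i.d.\ and mutually independent. Let $\lambda_j=\EX A_j(t)>0$ and $\Lambda=\sum_j\lambda_j$. An unserved step is \emph{ready} if all its predecessors were served at earlier epochs.

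\begin{definition}
A \emph{list scheme} posts, at each epoch, an ordered list of some of the ready steps. The steps take turns in that order. At its turn, a step is served by a free qualified agent of its customer's choice. If there is no such agent, it waits for a later epoch.
\end{definition}

A list scheme may be randomized. It may know the skills, the statistics, the history, and the current availability. It cannot hide agents or revise the list during an epoch. A \emph{behavior} is any rule for the customers' choices. It may depend on the history and the current list, but not on future arrivals or availability. Every outcome of an epoch can arise from a single ranking of agents shared by all customers: rank the agents in the order in which they are taken.

A \emph{plan} divides, for each availability vector, each agent fractionally among the classes for which it is qualified. Let $\sigma_{j,k}(t)$ be the amount given to class $(j,k)$ under $\mathbf U(t)$. The system has \emph{load} $\rho\in(0,1)$ and \emph{peak} $\gamma$ if some plan satisfies
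\begin{equation}
\EX\,\sigma_{j,k}(t)\ge\lambda_j/\rho,\qquad \sigma_{j,k}(t)\le\gamma\lambda_j\qquad\text{for all }j,k. \label{eq:load}
\end{equation}
Necessarily $\gamma\ge1/\rho$. By truncating a plan, every rate vector in the interior of the capacity region of \cite{CBVV} satisfies \eqref{eq:load} for some $\rho<1$ and $\gamma<\infty$. Plans appear only in the analysis.

A system is \emph{steady} if $\mathbf A(t)$ and $\mathbf U(t)$ are constant. We may then take $\gamma=1/\rho$.

\section{Notions of Optimality}
\label{sec:opt}

The turnaround time of a task counts the epochs from its arrival to the service of its last step, both included. Let $Q_j(t)$ be the number of type $j$ tasks unfinished after epoch $t$, and let $Q(t)=\sum_jQ_j(t)$. For an integer $d\ge0$, let $Q^d(t)$ count those unfinished tasks that arrived by epoch $t-d$. Define
\[
L_d=\limsup_{t_1\to\infty}\frac1{\Lambda t_1}\sum_{t=1}^{t_1}\EX Q^d(t),\qquad T=1+L_0 .
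\]
In accordance with Little's law, we call $T$ the \emph{mean turnaround time} and $L_d$ the \emph{mean lateness} for a deadline of $d+1$ epochs.

In a steady system, a platform that assigns agents can serve every step as soon as it is ready, because bipartite matching polytopes are integral. Steady systems therefore isolate the delay that is due to choice.

\begin{definition}
Let $\mathcal S_n(G,\rho)$ be the set of steady systems with load $\rho$ in which $G_j=G$ and $\lambda_j\ge n$ for all $j$. The \emph{minimax lateness} and \emph{minimax turnaround time} are
\[
L_d^*(G,\rho)=\lim_{n\to\infty}\ \sup_{\mathcal S_n(G,\rho)}\ \inf_{\text{list schemes}}\ \sup_{\text{behaviors}}L_d,
\qquad T^*(G,\rho)=1+L_0^*(G,\rho).
\]
\end{definition}

The limit exists because the sets $\mathcal S_n$ decrease. The scheme is chosen after the system, so a lower bound applies even to schemes designed for the given skill sets.

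Even finiteness of $T^*$ needs an argument. Let two single-step types require skill 1 and skill 2, at rates $bn$ and $n$. Let $b^2n$ agents have only skill 1, and let $bn$ agents have both skills. The load is $1/b$. Restricted Greedy may list the first type first. If its customers pick the two-skill agents, the second type is never served.

\section{Single-Step Tasks}
\label{sec:single}

Let $\cE,\cE_1,\cE_2,\dots$ be independent exponential variables of mean one, and put
\begin{equation}
W=\sup_{h\ge0}\sum_{s=1}^h\Big(1-\frac{\cE_s}{\rho}\Big),\qquad w=\EX W=\frac{\rho}{2(1-\rho)} . \label{eq:W}
\end{equation}
Then $W$ is the stationary waiting time in an M/D/1 queue with unit service time and arrival rate $\rho$ \cite{Asm}.

\begin{center}\textbf{Oldest First}\end{center}
\begin{enumerate}
\item Give the $a$-th type $j$ arrival of epoch $t$ the stamp $t+(a-1)/A_j(t)$.
\item At each epoch, list all waiting tasks by increasing stamp, with arbitrary tie-breaking.
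\end{enumerate}

This is first-come-first-served, with simultaneous arrivals of different types interleaved evenly. It uses no information about skills, rates, or availability.

\begin{theorem}
\label{thm:exact}
If $G$ has one step, then for all $\rho\in(0,1)$ and all integers $d\ge0$,
\[
L_d^*(G,\rho)=\EX(W-d)^+ .
\]
In particular, $T^*(G,\rho)=1+\rho/(2(1-\rho))$. Oldest First attains these values as $n\to\infty$, uniformly over $\mathcal S_n(G,\rho)$ and over behaviors.
\end{theorem}

A steady system has no randomness, so the exponential variables need an explanation. In the hard instance, steps and agents have levels in many separate attributes. In each epoch one attribute is in fashion, and customers take the agents who are best in it first. Steps that need a high level of that attribute run out of agents early. The service available to a uniformly chosen type is then approximately exponential. A new attribute is used in the next epoch, which makes these variables independent. The difficulty is to show that every list, including one that draws on a large backlog, leaves most attributes open to such a fashion.

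The upper bound on the mean survives random fluctuations.

\begin{theorem}
\label{thm:random}
Consider single-step tasks with load $\rho$ and peak $\gamma$. Suppose that $\lambda_j\ge n>0$ and $\mathrm{Var}\,A_j(t)\le\lambda_j$ for all $j$. Let $\delta>0$ satisfy $\rho'=(1+\delta)\rho<1$. Under every behavior, Oldest First has
\[
T\le1+\frac{1}{1-\rho'}\Big[\rho'\Big(\frac12+\frac1{2n}+\gamma-\frac1\rho\Big)+\frac1{2\delta n}\Big].
\]
\end{theorem}

With $\delta=n^{-1/2}$, the bound tends to $1+w$ as $n\to\infty$ and $\gamma\to1/\rho$. This is the limit of a large crowd whose availability concentrates around its mean.

\section{Tasks with Precedence Constraints}
\label{sec:prec}

A \emph{chain} of $G$ is a set of pairwise comparable steps. Let $\ch(G)$ count the chains, including the empty one.

\begin{theorem}
\label{thm:chains}
For every nonempty finite partial order $G$ and every $\rho\in(0,1)$,
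\[
1+\frac{\rho}{2}\cdot\frac{\ln\ch(G)}{1-\rho}\ \le\ T^*(G,\rho)\ \le\ \frac{1400}{\rho^2}\cdot\frac{\ln\ch(G)}{1-\rho}.
\]
\end{theorem}

For $\rho\ge1/2$ the bounds agree up to an absolute constant, which we have not optimized. For a rooted tree with $h$ levels and $l$ leaves, $\ln\ch(G)=\Theta(h+\ln l)$. For $h$ successive stages of $b$ parallel steps, $\ln\ch(G)=h\ln(b+1)$.

It is observed in \cite{CBVV} that replacing a precedence order by a compatible rooted tree preserves capacity. Thm.~\ref{thm:chains} shows what this replacement costs in delay. For $b$ parallel steps followed by a final step, every compatible tree is a path. The factor $\ln\ch$ then grows from $\ln(2b+2)$ to $(b+1)\ln2$.

\subsection{Achieving the Bound}

The following scheme needs the rates $\lambda_j$ and the numbers $\rho,\gamma$. It needs neither the skill sets nor the availability. Put $\theta=(1-\rho)/(200\gamma^2)$. For each type $j$, define
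\[
\omega_{j,k}=1+4\sum_{l\succ k}\omega_{j,l},\qquad \pi_{j,k}=\omega_{j,k}\Big/\sum_l\omega_{j,l}.
\]

\begin{center}\textbf{Exponential Back-Pressure}\end{center}
After the arrivals of each epoch, do steps 1--3 for each type $j$, whose index we omit.
\begin{enumerate}
\item Let $Z_k$ be the number of tasks whose step $k$ is unserved, and let $Z_0=0$. Let $p(k)$ be a predecessor of $k$ with the largest $Z$, or $0$ if $k$ has no predecessor.
\item Compute
\[
u_k=e^{\theta Z_k/\lambda},\qquad r_k=u_k-u_{p(k)},\qquad P_k=\pi_kr_k-\sum_{l:\,p(l)=k}\pi_lr_l .
\]
\item With $\alpha_k=2\theta u_k\max(P_k,0)$ and $\beta_k=3\theta^2\pi_ku_k^2$, give the $a$-th ready $k$-step, in order of task arrival, the score
\[
g_k(a)=\alpha_k-2\beta_k(a/\lambda+\gamma).
\]
\item List the steps of all types that have positive score, by decreasing score.
\end{enumerate}

\begin{theorem}
\label{thm:bp}
Consider a system with load $\rho$ and peak $\gamma$ in which $\lambda_j\ge1$ and $\EX e^{A_j(t)/\lambda_j}\le6$ for all $j$. Under every behavior, Exponential Back-Pressure has
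\[
T\le\frac{1400\,\gamma^2}{1-\rho}\sum_j\frac{\lambda_j}{\Lambda}\ln\ch(G_j).
\]
\end{theorem}

For $\lambda_j\ge1$, the moment condition holds for constant arrivals and for the Poisson- and Gaussian-dominated arrivals of \cite{CBVV}. Taking $\gamma=1/\rho$ gives the upper bound of Thm.~\ref{thm:chains}.

\section{Conclusion}

For equal-size steps, and under the stated moment conditions, priority lists retain full throughput for arbitrary skill sets and choices. In the worst case they cannot retain the vanishing queueing delay of a large crowd. The loss is exactly that of an M/D/1 queue for one step, and it is governed by the number of chains for several steps.

A platform that may revise its list after every single choice can serve all ready steps of a steady system \cite{CEFF,EFF}. We do not know the value of a bounded number of revisions per epoch. The minimax delay for a given number of types also remains open.

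\appendices
\section{Proofs}
\label{sec:proofs}

We prove the upper bounds first, and then the two converses together. The upper bounds control the customers' choices through one inequality.

\begin{lemma}
\label{lem:list}
Suppose that the list at epoch $t$ is sorted by nonincreasing, nonnegative scores. Let $g^*_{j,k}$ be the score of the first listed $(j,k)$-step that is not served, or $0$ if there is none. Under every behavior, the total score of the served steps is at least $\sum_{j,k}\sigma_{j,k}(t)g^*_{j,k}$.
\end{lemma}
\begin{IEEEproof}
Price each agent at the score of the step it serves, or at $0$ if it stays free. Every agent qualified for $(j,k)$ has price at least $g^*_{j,k}$. Indeed, if a listed $(j,k)$-step is unserved, all those agents were taken before its turn. Sum these inequalities with the weights of the plan, which uses each agent at most once in total.
\end{IEEEproof}

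Also, once a step finds no agent, neither does any later step of its class. The served steps of a class are therefore its first ones in the list.

\subsection{Proof of Theorem \ref{thm:exact}: Achievability}

The \emph{age} of a task at epoch $t$ is $t+1$ minus its stamp. In a steady system, the listed type $j$ tasks have ages $a/\lambda_j$ for $1\le a\le Q_j(t-1)+\lambda_j$. Those with $a>Q_j(t)$ are served. Put $q_j(t)=Q_j(t)/\lambda_j$.

Let $\varphi$ be convex and nondecreasing on $[0,\infty)$, and define
\[
\psi(z)=\EX\varphi\big((z-\cE/\rho)^+\big)=e^{-\rho z}\varphi(0)+\int_0^z\rho e^{-\rho(z-y)}\varphi(y)\,dy .
\]
Then $\psi$ is convex and nondecreasing, $\psi+\psi'/\rho=\varphi$, and $\psi'(0)=0$. Lem.~\ref{lem:list}, with score $\psi'(\text{age})$, gives
\[
\sum_j\frac{\lambda_j}{\rho}\psi'(q_j(t))
\le\sum_j\sum_{a=Q_j(t)+1}^{Q_j(t-1)+\lambda_j}\psi'\Big(\frac a{\lambda_j}\Big)
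\le\sum_j\lambda_j\Big[\psi\Big(q_j(t-1)+1+\frac1n\Big)-\psi(q_j(t))\Big].
\]
Hence
\[
\sum_j\lambda_j\varphi(q_j(t))\le\sum_j\lambda_j\psi\big(q_j(t-1)+1+1/n\big).
\]
The function $z\mapsto\psi(z+1+1/n)$ is again convex and nondecreasing, so we can iterate back to the empty state. The iteration is Lindley's recursion with increments $1+1/n-\cE_s/\rho$. It yields
\[
\sum_j\lambda_j\varphi(q_j(t))\le\Lambda\,\EX\varphi(W_n),\qquad W_n=\sup_{h\ge0}\sum_{s=1}^h\Big(1+\frac1n-\frac{\cE_s}\rho\Big).
\]
For $\varphi(z)=(z-d)^+$, the left side is $Q^d(t)$. Thus $L_d\le\EX(W_n-d)^+$. The variables $W_n$ are integrable for large $n$ and decrease to $W$, so this bound tends to $\EX(W-d)^+$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:random}}

Let $a_j(t)$ be the age of the oldest type $j$ task left unserved at epoch $t$, or $0$ if there is none. A bar will denote an expectation averaged over $1\le t\le t_1$.

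The age of a task at service is the number of epochs it waited plus its age on arrival. The arrival ages of $A$ simultaneous tasks of one type sum to at most $(A+1)/2$. Since $N\le\Lambda/n$, Lem.~\ref{lem:list} with score equal to age gives
\begin{equation}
\sum_j\overline{\sigma_ja_j}\le\overline Q+\Lambda\Big(\frac12+\frac1{2n}\Big). \label{eq:little}
\end{equation}

Let $b_j(t)=a_j(t-1)+1-a_j(t)$. Then $b_j(t)\ge0$ and $\overline{b_j}\le1$. As $\sigma_j(t)$ is independent of $a_j(t-1)$, \eqref{eq:load} implies
\[
\EX[\sigma_j(t)a_j(t)]\ge\frac{\lambda_j}\rho\EX[a_j(t)+b_j(t)]-\gamma\lambda_j\EX b_j(t).
\]
Therefore $\overline{\sigma_ja_j}\ge\lambda_j\overline{a_j}/\rho-(\gamma-1/\rho)\lambda_j$.

Finally, $Q_j(t)$ is the value at $a_j(t)$ of the linear interpolation of $h\mapsto\sum_{0\le s<h}A_j(t-s)$. Hence
\[
Q_j(t)\le(1+\delta)\lambda_ja_j(t)+\max_{0\le h\le t}\sum_{0\le s<h}\big(A_j(t-s)-(1+\delta)\lambda_j\big).
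\]
A random walk whose steps have mean $-\mu<0$ and variance $v$ has expected supremum at most $v/(2\mu)$ \cite{Kin}. So the last term has mean at most $1/(2\delta)$. Combining these bounds with \eqref{eq:little},
\[
\overline Q\le\rho'\Big[\overline Q+\Lambda\Big(\frac12+\frac1{2n}+\gamma-\frac1\rho\Big)\Big]+\frac{\Lambda}{2\delta n}.
\]
Rearrange and let $t_1\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:bp}}

Fix a type and omit its index. Each class is served in order of task arrival. Thus $\max_kZ_k$ tasks are present, and after the arrivals $Z_k-Z_{p(k)}$ of the $k$-steps are ready.

The sum $\sum_k\omega_k$ equals the sum of $4^{|C|-1}$ over the nonempty chains $C$. Every chain satisfies $2^{|C|}\le\ch(G)$. Therefore
\begin{equation}
\pi_k\ge\ch(G)^{-3},\qquad\sum_{l\succ k}\pi_l\le\pi_k/4,\qquad\sum_k\pi_k=1. \label{eq:pi}
\end{equation}
Define
\[
V=\sum_k\pi_kr_k^2,\qquad\Phi=\sum_k\pi_ku_k^2,\qquad\Psi=\sum_kP_ku_k=V+\sum_{k:\,p(k)=0}\pi_kr_k .
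\]
We have $V\le\Psi\le\Phi$, because $P_k\le\pi_ku_k$. From $u_k^2\le2r_k^2+2u_{p(k)}^2$ and \eqref{eq:pi} we get $\Phi\le2V+2+\Phi/2$. Hence
\begin{equation}
\Psi\ge\Phi/4-1. \label{eq:coercive}
\end{equation}

Suppose that the state changes from $u$ to $u+v$, where all $v_k$ have the same sign and $v_0=0$. The new $r_k$ lies between $0$ and $r_k+v_k-v_{p(k)}$. Also $(v_k-v_{p(k)})^2\le v_k^2+v_{p(k)}^2$. By \eqref{eq:pi}, the new value $V'$ satisfies
\begin{equation}
V'\le V+2\sum_kP_kv_k+\frac54\sum_k\pi_kv_k^2. \label{eq:smooth}
\end{equation}

\emph{Arrivals.} Here $v_k=(e^{\theta X}-1)u_k$ with $X=A(t)/\lambda$. Since $\theta\le1/2$,
\[
\EX(e^{\theta X}-1)\le\theta+\theta^2\EX(e^X-1-X)\le\theta+4\theta^2,\qquad
\EX(e^{\theta X}-1)^2\le4\theta^2\EX e^X\le24\theta^2 .
\]
By \eqref{eq:smooth}, arrivals increase $\EX V$ by at most $\EX[2\theta\Psi+38\theta^2\Phi]$. Arrivals do not decrease any $u_k$ or $r_k$. We may therefore evaluate $\Psi$ and $\Phi$ after the arrivals, and we do so from now on.

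\emph{Service.} Suppose that $s_k$ of the $k$-steps are served, so that $v_k=-u_k(1-e^{-\theta s_k/\lambda})$. If $s_k>0$, then $0<P_k\le\pi_ku_k$. Using $y-y^2/2\le1-e^{-y}\le y$ in \eqref{eq:smooth},
\begin{equation}
\lambda(V-V')\ge\sum_k\Big(\alpha_ks_k-\frac{\beta_ks_k^2}\lambda\Big)\ge\sum_k\Big(\sum_{a=1}^{s_k}g_k(a)+2\gamma\beta_ks_k\Big). \label{eq:service}
\end{equation}
Every positive value $g_k(a)$ belongs to a ready step, because $g_k(a)>0$ implies
\[
a<\frac{\lambda\alpha_k}{2\beta_k}\le\frac{\lambda r_k}{3\theta u_k}\le\frac{Z_k-Z_{p(k)}}3 .
\]
So in Lem.~\ref{lem:list} we have $g_k^*\ge g_k(s_k+1)$. Since $\sigma_k\le\gamma\lambda$ and $\gamma\lambda\ge1$,
\[
\sigma_kg_k^*\ge\sigma_k\alpha_k-2\gamma\beta_ks_k-4\gamma^2\lambda\beta_k .
\]
Sum \eqref{eq:service} over types and apply Lem.~\ref{lem:list}. The terms in $s_k$ cancel, leaving
\[
\sum_j\lambda_j(V_j-V_j')\ge\sum_{j,k}\big(\sigma_{j,k}(t)\alpha_{j,k}-4\gamma^2\lambda_j\beta_{j,k}\big).
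\]
The $\alpha_{j,k}$ are nonnegative and independent of $\mathbf U(t)$, and $\sum_k\alpha_{j,k}\ge2\theta\Psi_j$. The expectation of the right side is thus at least $\sum_j\lambda_j\EX[2\theta\Psi_j/\rho-12\gamma^2\theta^2\Phi_j]$.

\emph{Averaging.} Let a bar denote an expectation averaged over $t\le t_1$ and over types with weights $\lambda_j/\Lambda$. The potential starts at zero and stays nonnegative. The two drift bounds and $1/\rho-1\ge1-\rho$ therefore give
\[
2(1-\rho)\overline\Psi\le50\gamma^2\theta\,\overline\Phi=(1-\rho)\overline\Phi/4 .
\]
With \eqref{eq:coercive}, this yields $\overline\Phi\le8$. By \eqref{eq:pi},
\[
2\theta\max_kZ_k/\lambda\le3\ln\ch(G)+\ln\Phi\le3\ln\ch(G)+\Phi-1 .
\]
Here $\max_kZ_{j,k}=Q_j(t-1)+A_j(t)$. Averaging gives
\[
T\le\frac{100\gamma^2}{1-\rho}\Big(3\sum_j\frac{\lambda_j}\Lambda\ln\ch(G_j)+7\Big).
\]
The theorem follows because $\ch(G_j)\ge2$. \hfill$\blacksquare$

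\subsection{Proof of Theorems \ref{thm:exact} and \ref{thm:chains}: Converse}

We first prove a coupling inequality. We use it to describe what customers can do in one epoch, and then accumulate the effects of many epochs.

Let $\ell\ge2$ and $\Omega=[\ell]^m$. Write $x\to y$ if $x_i\le y_i+1$ for all $i$. For a random element $X$ of $\Omega$, let $H(X)$ be its entropy in nats, and put $\df(X)=m\ln\ell-H(X)$. A coupling of $X$ and $Y$ is \emph{admissible} if $X\to Y$ almost surely.

\begin{lemma}
\label{lem:coupling}
If two distributions on $\Omega$ have an admissible coupling, then they have an admissible coupling with
\[
\EX\|X-Y\|_1\le\ell\sqrt{m\,(\df(X)+\df(Y))}.
\]
\end{lemma}
\begin{IEEEproof}
Among the admissible couplings that minimize $\EX\|X-Y\|_1$, choose one that maximizes $H(X,Y)$. Define, coordinatewise,
\[
Z=\min(X,Y),\quad Z'=\max(X,Y),\quad\xi=(X-Y)^+,\quad\zeta=(Y-X)^+ .
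\]
Then $\xi\in\{0,1\}^m$, $X=Z+\xi=Z'-\zeta$, and $Y=Z+\zeta=Z'-\xi$.

Given $Z$, draw $\xi^*$ and $\zeta^*$ independently from the conditional laws of $\xi$ and $\zeta$. The pair $(Z+\xi^*,Z+\zeta^*)$ is an admissible coupling of the same marginals. Its cost is at most $\EX(\|\xi^*\|_1+\|\zeta^*\|_1)=\EX\|X-Y\|_1$. By minimality, $\xi^*$ and $\zeta^*$ have disjoint supports almost surely. The new pair therefore determines $(Z,\xi^*,\zeta^*)$, and its entropy is $H(Z)+H(\xi|Z)+H(\zeta|Z)$. By maximality this is at most $H(Z,\xi,\zeta)$. So $\xi$ and $\zeta$ are conditionally independent given $Z$.

The same argument, with the pair $(Z'-\zeta^*,Z'-\xi^*)$ drawn given $Z'$, shows that they are conditionally independent given $Z'$. Consequently
\begin{equation}
2H(X,Y)=H(Z)+H(Z')+H(\xi|Z)+H(\zeta|Z)+H(\xi|Z')+H(\zeta|Z'). \label{eq:twoH}
\end{equation}
The pair $(X,\zeta)$ is equivalent to $(Z',\zeta)$, and $(X,\xi)$ is equivalent to $(Z,\xi)$. Hence
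\[
H(X,Y)\ge H(X)+H(\xi|X,\zeta)+H(\zeta|X,\xi)=H(X)+H(\xi|Z')+H(\zeta|Z).
\]
In the same way, $H(X,Y)\ge H(Y)+H(\xi|Z)+H(\zeta|Z')$. Adding these and comparing with \eqref{eq:twoH} gives
\[
\df(Z)+\df(Z')\le\df(X)+\df(Y).
\]

By Pinsker's inequality, $|\EX Z_i-(\ell+1)/2|\le\ell\sqrt{(\ln\ell-H(Z_i))/2}$. By subadditivity, $\sum_i(\ln\ell-H(Z_i))\le\df(Z)$. The same holds for $Z'$. Now apply Cauchy--Schwarz to the resulting $2m$ terms in the bound for $\EX\|X-Y\|_1=\sum_i(\EX Z_i'-\EX Z_i)$.
\end{IEEEproof}

\medskip
\noindent\emph{One epoch.} Let $n$ be a multiple of $\ell!$. A \emph{market} has $n$ agents with each label $y\in\Omega$. An agent with label $y$ is qualified for a step with label $x$ exactly when $x\to y$. In terms of skills, the step requires the skills $(i,x_i)$, $i\in[m]$, and the agent has all skills $(i,a)$ with $a\le y_i+1$. For $a,b\in[\ell]$, put
\[
c_b=\min(b+1,\ell),\qquad f(a)=\sum_{b:\,c_b\ge a}\frac1{c_b}.
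\]
The function $f$ is nonincreasing and at most $1+\ln\ell$. Also, $f(\lceil\ell u\rceil)\to-\ln u$ as $\ell\to\infty$, for each $u\in(0,1)$. Let $y^\uparrow$ have coordinates $\min(y_i+1,\ell)$. A set $B\subseteq\Omega$ is \emph{increasing} if it is closed under raising coordinates.

\begin{lemma}
\label{lem:epoch}
Consider any list in a market. Suppose that some of its steps are marked \emph{young}, at most $Rn$ of each label, where $R\ge1$. There are numbers $\Delta_i\ge0$ with
\[
\sum_{i=1}^m\Delta_i\le\ell^2R\sqrt m\;n|\Omega|
\]
such that, for each $i\in[m]$, the customers can choose agents with the following result. For every increasing set $B$, the number of served young steps with label in $B$ is at most
\[
n\sum_{y:\,y^\uparrow\in B}f(y_i)+(\ell+2)\Delta_i .
\]
\end{lemma}
\begin{IEEEproof}
\emph{An auxiliary seating.} We first build a structure that does not depend on $i$. For each $b\in[\ell]$, layer $b$ has $n/c_b$ \emph{seats} with each label $y\in\Omega$. A step with label $x$ may occupy a seat with label $y$ if $x\to y$.

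Treat the layers in the order $b=\ell,\ell-1,\dots,1$. For layer $b$, scan in list order the young steps not accepted by a higher layer. Accept a step if it and the steps already accepted by this layer can all be given distinct seats in the layer. Otherwise reject it. After the scan, seat the accepted steps so as to minimize the sum of $\|x-y\|_1$.

Suppose that the layer accepts $sRn|\Omega|$ steps, where $0<s\le1$. Let $X$ be the label of a uniformly chosen accepted step, and $Y$ the label of its seat. No label occurs more than $Rn$ times on either side, so $\df(X),\df(Y)\le\ln(1/s)$. Any admissible coupling of these laws lifts to a doubly stochastic matrix between accepted steps and occupied seats. By Birkhoff's theorem, that matrix is a mixture of valid seatings. Lem.~\ref{lem:coupling} thus bounds the total distance in the layer by
\[
sRn|\Omega|\,\ell\sqrt{2m\ln(1/s)}\le\ell R\sqrt m\;n|\Omega| .
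\]
Let $\Delta_i$ count the seated steps, in all layers, whose label differs from the label of their seat in coordinate $i$. The bound on $\sum_i\Delta_i$ follows.

\emph{A closure property.} Let a step $v$ be rejected by layer $b$. Let $C(v)$ be the smallest set of seats in that layer that contains every seat allowed for $v$ and is closed under the following rule: if a step listed before $v$ occupies a seat of $C(v)$, then all seats of the layer allowed for that step belong to $C(v)$.

Every seat of $C(v)$ is occupied by a step listed before $v$. Otherwise there would be an augmenting path from $v$ for the seating of the earlier accepted steps, and $v$ would have been accepted.

\emph{The choices.} Fix $i$, and call the $\Delta_i$ steps counted above \emph{shifted}. Write labels as $(z,a)$, where $a$ is coordinate $i$ and $z$ holds the other coordinates. The \emph{line} $(z,b)$ consists of the seats of layer $b$ with labels $(z,a)$, $a\in[\ell]$. Exactly $n$ of its seats have $a\le c_b$. Pair these with the $n$ agents labeled $(z,b)$. In this way every agent is paired with one seat.

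An unshifted step in a paired seat has $x_i=a\le b+1$, so the paired agent is qualified for it. Call that agent its \emph{target}. Let each step that has a target take it if it is free. All other choices are arbitrary.

Call a line \emph{broken} if, for some $a$, all its seats labeled $(z,a)$ are occupied by shifted steps. A broken line holds at least $n/\ell$ shifted steps. Call an agent \emph{exceptional} if its seat lies on a broken line or is occupied by a shifted step. There are at most $(\ell+1)\Delta_i$ exceptional agents.

We claim that an unshifted young step $v$ without a target can obtain only an exceptional agent. Let $x$ be its label. Consider a non-exceptional agent, labeled $(z,b)$, that is qualified for $v$. Then $x_i\le c_b$. If $v$ were seated in a layer $b'\ge b$, its seat would have coordinate $x_i\le c_{b'}$, and $v$ would have a target. So $v$ was rejected by layer $b$.

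In that layer, $C(v)$ contains all seats labeled $(z,\ell)$. Suppose that it contains all seats labeled $(z,a)$, with $a>1$. They are all occupied by earlier steps. The line is not broken, so one of these steps is unshifted. That step is allowed to occupy the seats labeled $(z,a-1)$, which therefore lie in $C(v)$. By induction, $C(v)$ contains the whole line.

In particular, the agent's seat is occupied by a step listed before $v$. That step is unshifted, so the agent is its target. The agent is therefore taken before the turn of $v$, which proves the claim.

It follows that at most $(\ell+2)\Delta_i$ served young steps have no target. A step with a target and a label $x\in B$ occupies a paired seat with a label $y$ such that $y^\uparrow\ge x$, and so $y^\uparrow\in B$. Over all layers, there are $nf(y_i)$ paired seats with label $y$. This proves the lemma.
\end{IEEEproof}

\medskip
\noindent\emph{The hard system.} Let $G$ have $K$ steps. The task types are the tuples $\mathbf x=(x^1,\dots,x^K)\in\Omega^K$, so $N=|\Omega|^K$. Each type has $\lambda=\lfloor\rho n\rfloor$ arrivals per epoch. For each step $k$ and each value of $(x^l)_{l\ne k}$ there is a separate market, with its own skills. Step $k$ of type $\mathbf x$ belongs to that market and has label $x^k$. Giving each class the $n$ agents with its own label shows that this steady system has load $\rho$.

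Fix positive integers $\tau$ and $R$. Let $M=K\tau$, and assume $m\ge2M$. At epoch $t$, call a step \emph{young} if its task arrived after epoch $t-R$, and \emph{old} otherwise. Each market has at most $Rn$ young steps of each label.

Fix any list scheme. The customers behave as follows. At epoch $t$, for each $k$, they select a coordinate $i(k,t)$ not selected for $k$ in the preceding $M-1$ epochs. Among these coordinates, they take one that minimizes the sum of $\Delta_i$ over all markets of step $k$. At least $m/2$ coordinates are available, so the sum is at most $2\ell^2RnN/\sqrt m$. In each of those markets they then choose as in Lem.~\ref{lem:epoch}.

From now on we work on a fixed sample path. Put
\[
F_{k,t}(\mathbf x)=f\big(x^k_{i(k,t)}\big).
\]
Let $D_{\mathbf x,k}(t)$ be the number of $(\mathbf x,k)$-steps served at epoch $t$, and $O_k(t)$ the number of old $k$-steps served then.

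Call $B\subseteq\Omega^K$ \emph{$k$-regular} if, for each value of $(x^l)_{l\ne k}$, its section in $x^k$ is increasing and depends on at most $\tau$ coordinates. For $y$ uniform on $\Omega$, the laws of $y$ and $y^\uparrow$ on $\tau$ coordinates are within total variation distance $\tau/\ell$. So at most a fraction $\tau/\ell$ of labels $y$ lie outside such a section while $y^\uparrow$ lies inside it. Summing Lem.~\ref{lem:epoch} over markets gives, for every $k$-regular $B$,
\begin{equation}
\sum_{\mathbf x\in B}D_{\mathbf x,k}(t)\le n\sum_{\mathbf x\in B}F_{k,t}(\mathbf x)+\delta nN+O_k(t),
\qquad\delta=\frac{\tau(1+\ln\ell)}\ell+\frac{2(\ell+2)\ell^2R}{\sqrt m}. \label{eq:cap}
\end{equation}

\medskip
\noindent\emph{Selecting a chain for each type.} For each nonempty set $S$ of steps, fix a maximal element $k(S)$ and a threshold $\vartheta(S)\ge0$. Fix an epoch $t\ge M$. For a type $\mathbf x$, start with $S=[K]$ and $s=t$, and repeat the following until $S$ is empty.
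\begin{enumerate}
\item Let $k=k(S)$, and compute
\[
Y_k=\max_{0\le h\le\tau}\ \sum_{s-h<r\le s}\big(1-F_{k,r}(\mathbf x)/\rho\big).
\]
Let $h$ be the largest maximizer.
\item If $Y_k>\vartheta(S)$, \emph{select} $k$ with the window $(s-h,s]$. Replace $s$ by $s-h$ and $S$ by $\{l\in S:l\prec k\}$.
\item Otherwise, remove $k$ from $S$.
\end{enumerate}

The selected steps form a chain $k_1\succ\dots\succ k_p$, with consecutive windows $(s_a,s_{a-1}]$ and $s_0=t$. Let $N_k(s)$ count the $(\mathbf x,k)$-steps served by epoch $s$. If $p\ge1$, then
\[
Q_{\mathbf x}(t)\ge\lambda t-N_{k_1}(t),\qquad N_{k_a}(s_a)\le N_{k_{a+1}}(s_a)\quad(a<p),\qquad N_{k_p}(s_p)\le\lambda s_p .
\]
At most $d\lambda$ tasks of the type arrived after epoch $t-d$. So the contribution of type $\mathbf x$ to $Q^d(t)$ is at least
\begin{equation}
\sum_{a=1}^p\ \sum_{s_a<r\le s_{a-1}}\big(\lambda-D_{\mathbf x,k_a}(r)\big)-d\lambda\,\mathbf 1\{p\ge1\}. \label{eq:path}
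\end{equation}
This also holds when $p=0$.

Let $B_{k,r}$ be the set of types for which $k$ is selected with a window containing $r$. We check that $B_{k,r}$ is $k$-regular. The labels $(x^l)_{l\ne k}$ determine whether $k$ is examined, and with which $S$ and $s$. Given these labels, membership depends on at most $\tau$ coordinates of $x^k$. Raising $x^k$ does not decrease any summand in $Y_k$, so it preserves $Y_k>\vartheta(S)$. It also preserves each event $h\ge h_0$. Indeed, that event says that some partial sum of length at least $h_0$ is at least as large as every partial sum of length less than $h_0$.

Define
\[
J_d=\EX\Big[\sum_{k\text{ selected}}Y_k-d\,\mathbf 1\{p\ge1\}\Big],
\]
where the expectation is over a uniformly chosen type. The coordinates used for each step in $M$ consecutive epochs are distinct. Hence the variables $F_{k,r}(\mathbf x)$, for $k\in[K]$ and $t-M<r\le t$, are i.i.d. It follows that $J_d$ depends on neither $t$ nor the sample path. Moreover, given the earlier rounds of the selection, each examined $Y_k$ has the law of
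\[
Y=\max_{0\le h\le\tau}\sum_{s=1}^h\big(1-f(a_s)/\rho\big),\qquad a_s\text{ i.i.d.\ uniform on }[\ell].
\]

Sum \eqref{eq:path} over types, and apply \eqref{eq:cap} to the $KM$ sets $B_{k,r}$. Using $\rho n-1\le\lambda\le\rho n$, we obtain
\begin{equation}
\frac{Q^d(t)}\Lambda\ge\frac{Q^d(t)}{\rho nN}\ge J_d-\frac{KM}\rho\Big(\delta+\frac1n\Big)-\frac1\Lambda\sum_k\sum_{t-M<r\le t}O_k(r). \label{eq:pathwise}
\end{equation}
A task with a served old step was unfinished after at least $R$ epochs. Therefore
\[
\sum_k\sum_{t\le t_1}O_k(t)\le\frac KR\sum_{t\le t_1}Q(t)\le\frac KR\sum_{t\le t_1}\big(Q^d(t)+d\Lambda\big).
\]
Averaging \eqref{eq:pathwise} over time and over the randomness of the scheme gives
\begin{equation}
\Big(1+\frac{KM}R\Big)L_d\ge J_d-\frac{KM}\rho\Big(\delta+\frac1n\Big)-\frac{dKM}R. \label{eq:final}
\end{equation}

\medskip
\noindent\emph{Choice of parameters.} Fix $\eta>0$. Couple $Y$ with $W$ in \eqref{eq:W} by setting $a_s=\lceil\ell e^{-\cE_s}\rceil$. Then $f(a_s)\to\cE_s$ as $\ell\to\infty$. By dominated convergence, we can fix $\tau$ so that $\EX(W-Y)^+\le\eta$ for all large $\ell$. This implies
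\begin{equation}
\EX(Y-\vartheta)^+\ge\EX(W-\vartheta)^+-\eta\qquad\text{for all }\vartheta\ge0. \label{eq:YW}
\end{equation}
Next choose $\ell$, then $R$, and then $m$ large. Since $J_d\le M$, \eqref{eq:final} gives
\begin{equation}
L_d\ge J_d-\eta \label{eq:LJ}
\end{equation}
for every list scheme and every sufficiently large multiple $n$ of $\ell!$. The skill structure does not depend on $n$. It remains to choose the thresholds.

\medskip
\noindent\emph{One step.} Take $\vartheta=d$. Then $J_d=\EX(Y-d)^+$. By \eqref{eq:YW} and \eqref{eq:LJ}, $L_d^*\ge\EX(W-d)^+-2\eta$. Letting $\eta\to0$ completes the proof of Thm.~\ref{thm:exact}.

\medskip
\noindent\emph{General orders.} By the Pollaczek--Khinchine formula \cite{Asm}, $W$ is distributed as a sum of $\nu$ independent uniform variables on $[0,1]$, where $\nu$ is independent of them and $\PR(\nu=a)=(1-\rho)\rho^a$. This geometric law is that of a Poisson variable with random mean $2w\cE$. In this representation $\EX[W\,|\,\cE]=w\cE$, so Jensen's inequality gives
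\begin{equation}
\EX(W-\vartheta)^+\ge\EX(w\cE-\vartheta)^+=we^{-\vartheta/w}. \label{eq:jensen}
\end{equation}

For a nonempty set $S$, with $k=k(S)$, put
\[
C_0=\ch(S\setminus\{k\}),\qquad C_1=\ch(\{l\in S:l\prec k\}).
\]
Then $C_1\le C_0$. Since $k$ is maximal in $S$, we have $\ch(S)=C_0+C_1$. Choose $\vartheta(S)=w\ln(C_0/C_1)$.

Let $J(S)$ be the expected sum of the selected $Y_k$ when the selection continues from $S$. It does not depend on the current value of $s$. We show by induction that $J(S)\ge w\ln\ch(S)-\eta|S|$. This is clear for the empty set. For nonempty $S$, the induction hypothesis, \eqref{eq:YW}, and \eqref{eq:jensen} give
\begin{align*}
J(S)&\ge w\ln C_0+\EX(Y-\vartheta(S))^+-\eta(|S|-1)\\
&\ge w\ln C_0+w\,\frac{C_1}{C_0}-\eta|S|\ \ge\ w\ln(C_0+C_1)-\eta|S| .
\end{align*}
Since $J_0=J([K])$, \eqref{eq:LJ} yields $L_0^*(G,\rho)\ge w\ln\ch(G)-(K+1)\eta$. Letting $\eta\to0$ proves the lower bound of Thm.~\ref{thm:chains}. \hfill$\blacksquare$

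\end{document}
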